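# The Iteration Complexity of Projected Gradient Descent for Labeled Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Calvez (2018) showed that projected gradient descent recovers $r$ planted clusters from pairwise labels when started anywhere in a Frobenius ball around the truth. Their bound needs order $r^2$ iterations to halve the error, and they left its improvement open. We determine the worst-case number for clusters of equal size, over the same ball and under the same signal condition. It is $\Theta(\sqrt r)$ for the best constant step, $\Theta(\log r)$ for the best nondecreasing schedule fixed in advance, and $\Theta(\log\log r)$ for unrestricted steps. The last lower bound holds even if the steps are chosen with knowledge of the truth. The first lower bound holds for all labels that meet the signal condition. The other two hold for noiseless labels, and for all labels once the constant in that condition may depend on $r$. The hard starting points are fractional. From a partition in the ball, $O(\log n/\log\log n)$ iterations give exact recovery on $n$ nodes, and a two-cluster example shows that this is optimal.

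## 1 Introduction

Labeled graph clustering asks for a hidden partition of $n$ nodes into $r$ clusters. Every pair of nodes carries a random label, whose distribution depends on whether the two nodes share a cluster. Ordinary, weighted and partially observed graphs are special cases.

Lim and Calvez (2018) replaced the semidefinite relaxation of this problem by projected gradient descent on an $n\times r$ matrix of fractional memberships. They proved linear convergence from every point of a Frobenius ball around the truth. For equal clusters, their rate halves the error in $O(r^2)$ iterations, each costing $O(rn^2)$. They suspected that this is suboptimal, pointing to robust PCA, where the iteration count does not depend on the rank (Yi et al., 2016).

We show how far this rate can be improved. For equal clusters, the worst-case number of iterations needed to halve the error is as follows.

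| Step sizes | Iterations |
|---|---|
| constant, or nonincreasing | $\Theta(\sqrt r)$ |
| nondecreasing, fixed in advance | $\Theta(\log r)$ |
| unrestricted | $\Theta(\log\log r)$ |

Thus no step-size rule removes the dependence on $r$. Moreover, alternating long and short steps is exponentially faster than every monotone schedule fixed in advance.

The obstruction comes from the projection. Many nodes can each put a little mass on the same wrong column at small Frobenius cost. A long step then empties that column. Two columns emptied together remain equal forever, so recovery becomes impossible. A step that clears one such overload can also create another elsewhere, which is why short steps are needed between the long ones.

These three lower bounds use fractional starting points. If the start is a partition in the ball, as with the spectral initialization of Lim and Calvez, we show that a much longer step removes the dependence on $r$.

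Section 1.1 reviews earlier work, and Section 2 specifies the model and the algorithm. Section 3 states and proves the results. Section 4 discusses their limits.

### 1.1 Related Works

The model and its convex relaxation are studied by Lim et al. (2014). The closest work is Lim and Calvez (2018), which builds on Chen and Wainwright (2015). Our Lemma 7 refines the $\ell_1$ descent estimate in their Lemma 4.

Other iterative methods converge quickly from more restrictive starts. Wang et al. (2021) prove exact recovery in $O(\log n/\log\log n)$ projected power iterations, from a partition and for a fixed number of equal clusters. They reach the sharp information-theoretic threshold, which we do not attempt. Zhang and Zhou (2020) analyze mean-field updates with growing $r$, from starts whose $\ell_1$ error is a small multiple of the cluster size. The upper bound for partitions in Theorem 4 is in the spirit of these results. The Frobenius ball allows an $\ell_1$ error that is larger by a factor of order $\sqrt r$. We know of no earlier iteration lower bound in terms of $r$ for any of these methods.

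Acceleration by step sizes alone goes back to Young (1953). Grimmer (2024) and Altschuler and Parrilo (2025) obtain it for smooth convex functions. Oymak (2021) and Kelner et al. (2022) alternate long and short steps on problems with separated scales, and we borrow this idea. Wu et al. (2025) obtain a square-root speedup from a large constant step in regularized logistic regression. Ma and Chen (2026), Ye and Liu (2026) and Jeong and Hong (2026) prove lower bounds for predetermined schedules by choosing a convex objective to suit the schedule. Here the objective is given by the clustering model, and we choose only the start.

## 2 Problem Setup and Algorithm

The clusters $\mathcal I_1,\dots,\mathcal I_r$, with $r\ge2$, have sizes $K_1\ge\dots\ge K_r=K$. Put $\kappa_l=K_l/K$ and $\kappa=\kappa_1$. Node $i$ lies in cluster $k(i)$, and $F^*\in\{0,1\}^{n\times r}$ is the membership matrix.

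The labels $\Omega_{ij}$, $i\le j$, are independent, with law $\mu$ if $k(i)=k(j)$ and law $\nu$ otherwise. A weight function $w$ with $|w|\le b$ gives the symmetric matrix $W_{ij}=w(\Omega_{ij})$. Let $\sigma^2=\max\{\mathrm{Var}_\mu w,\mathrm{Var}_\nu w\}$. Following Lim and Calvez, we assume throughout that

$$E:=\mathbb E_\mu w=-\mathbb E_\nu w>0, \tag{1}$$

$$EK\ge c\,\big(b\log n+\sigma\sqrt{n\log n}\big). \tag{2}$$

Unless stated otherwise, $c$ is a sufficiently large universal constant. The labels are *noiseless* if $\sigma=0$. "With high probability" means with probability $1-O(n^{-2})$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

### 2.1 Projected Gradient Descent

Let $\mathcal F$ be the set of nonnegative $n\times r$ matrices with unit row sums, and let $\Pi_{\mathcal F}$ be the Euclidean projection onto it. We normalize the weights as $A=W/(EK)$.

> **Algorithm 1.** Given $F^0\in\mathcal F$ and positive steps $h_0,h_1,\dots$, compute
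> $$F^{t+1}=\Pi_{\mathcal F}\big(F^t+h_tAF^t\big),\qquad t=0,1,\dots$$

We write $H_t=h_0+\dots+h_{t-1}$, with $H_0=0$.

### 2.2 Initialization

Let $d(F)$ be the minimum of $\|F-F^*Q\|_{\rm F}$ over permutation matrices $Q$. The permitted starts form the ball

$$\mathcal B=\{F\in\mathcal F:\ d(F)\le\sqrt K/10\}.$$

**Theorem 1 (Lim and Calvez, 2018).** *With the constant step $h_t=K^2/(35\sqrt\kappa\,n^2)$ and $F^0\in\mathcal B$, with high probability,*

$$d(F^t)^2\le\Big(1-\frac1{350\kappa^3r^2}\Big)^t d(F^0)^2 .$$

They also show that spectral clustering gives a partition in $\mathcal B$ when (2) is strengthened by a factor of order $\sqrt{\kappa r}$. Our proofs use neither result.

## 3 Main Results

A run *stalls for $T$ steps* if $d(F^t)>d(F^0)/2$ for every $t\le T$. Our main result is the following lower bound.

**Theorem 2.** *There are universal constants $c_0,r_0>0$ such that the following holds for $r\ge r_0$ clusters of equal size.*

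*(a) There is a deterministic $F^0\in\mathcal B$ from which, with high probability, every nonincreasing step sequence stalls for $c_0\sqrt r$ steps.*

*Suppose in addition that the labels are noiseless, or that (2) holds with a sufficiently large constant $c(r)$ depending only on $r$.*

*(b) For every deterministic nondecreasing step sequence, there is a deterministic $F^0\in\mathcal B$ from which, with high probability, it stalls for $c_0\log r$ steps.*

*(c) There is a deterministic $F^0\in\mathcal B$ from which, with high probability, every step sequence stalls for $c_0\log\log r$ steps.*

In (a) and (c), one event covers all the sequences. The steps may therefore depend on $W$, on the iterates and on $F^*$. In particular, (c) covers every line search over $h_t$.

All three orders are attained.

**Theorem 3.** *For arbitrary cluster sizes, the following holds with high probability for all $F^0\in\mathcal B$ and $\varepsilon\in(0,1/2]$. We have $d(F^t)\le\varepsilon\,d(F^0)$ for all $t\ge T$, where*

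*(a) $T=O(\kappa\sqrt r\log(1/\varepsilon))$ for the constant step $h_t=1/(4\kappa\sqrt r)$;*

*(b) $T=O(\log r+\log(\kappa/\varepsilon))$ for $h_t=\min\{1,2^t/(4\kappa\sqrt r)\}$;*

*(c) $T=O(\log\log r+\log(\kappa/\varepsilon))$ for the schedule (13) below, which depends only on $r$ and $\kappa$.*

Once the overloads are gone, longer steps reach the truth exactly.

**Theorem 4.** *Let $\delta=1/(100\sqrt{\log n})$.*

*(a) For arbitrary cluster sizes, the following holds with high probability. From every $0/1$ matrix in $\mathcal B$, the constant step $1/\delta$ gives $d(F^t)\le(8\delta)^td(F^0)$, and $d(F^t)=0$ after $O(\log n/\log\log n)$ iterations. From every point of $\mathcal B$, a fixed schedule gives $d(F^t)=0$ after $O(\log\kappa+\log n/\log\log n)$ iterations.*

*(b) For two equal clusters, there are labels satisfying (1) and (2) for which the following holds with high probability. Some $0/1$ matrix $F^0\in\mathcal B$, depending on $W$, has $d(F^t)>0$ for every step sequence and all $t\le(\frac12-o(1))\log n/\log\log n$.*

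### 3.1 Preliminary Lemmas

Write $A=S/K+N$, where $S=2F^*F^{*\top}-\mathbf 1\mathbf 1^\top$ and $N=(W-\mathbb EW)/(EK)$.

**Lemma 1.** *Let $\theta\in(0,1)$ and $\omega\ge1$. If the constant in (2) is large enough in terms of $\theta$ and $\omega$, each of the following has probability at least $1-n^{-\omega}$:*

*(i) $\|N\|_{\rm op}\le\theta/\sqrt{\log n}$;*

*(ii) $|(Nx)_i|\le\theta$, for a given $i$ and a given $x\in[0,1]^n$ independent of row $i$ of $N$.*

*Proof.* Let $Z$ be symmetric, with independent centered entries on and above the diagonal that are bounded by $2b$ and have variance at most $\sigma^2$. Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) give

$$\mathbb P\big(\|Z\|_{\rm op}\ge4\sigma\sqrt n+u\big)\le n\,e^{-u^2/(Cb^2)}$$

for a universal $C$. Take $u=b\sqrt{C(\omega+1)\log n}$ and use (2) to get (i). Part (ii) follows from Bernstein's inequality and (2). □

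From now on we work on the high-probability event

$$\|N\|_{\rm op}\le\delta\le0.01,\qquad\|NF^*\|_\infty\le0.01. \tag{3}$$

The projection acts separately on each row.

**Lemma 2.** *Let $x$ lie in the probability simplex, and let $x'$ be the projection of $x+hg$ onto it. Then*

$$x'_l=\big(x_l+h(g_l-\lambda)\big)_+,$$

*where $\lambda$ is the unique number for which these entries sum to one. If $\bar g$ is the mean entry of $g$, then $\bar g\le\lambda\le\max_lg_l$. If $h(g_k-g_l)\ge2(1-x_k)$ for all $l\ne k$, then $x'=e_k$.*

*Proof.* The formula is the usual optimality condition (Wang and Carreira-Perpiñán, 2013). The entries would sum to more than one if $\lambda<\bar g$, and to less than one if $\lambda>\max_lg_l$. For the last claim, take $\lambda=g_k-(1-x_k)/h$. □

For $F\in\mathcal F$, define $X=F^{*\top}F/K$, its column sums $s_l=\sum_kX_{kl}$, and $G=AF$. Let $\bar G_i$ be the mean of row $i$ of $G$. Then

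$$G_{il}=2X_{k(i)l}-s_l+(NF)_{il},\qquad\bar G_i\ge-\kappa-0.01. \tag{4}$$

The inequality follows from $G\mathbf 1=AF^*\mathbf 1$ and (3). Primes denote quantities after one step. A row is *pure* if all its mass is on the column of its own cluster.

### 3.2 Proof of Theorem 2

In this section $\kappa=1$, so the rows of $X$ sum to one. We first show that short steps make little progress and long steps can do permanent damage.

**Lemma 3.** *Consider a step of size $h$ from any $F\in\mathcal F$.*

*(i) No entry of $X$ increases by more than $4h$.*

*(ii) If $\|NF\|_\infty\le1/2$ and two columns have $s_l\ge3.6+1/h$, then every later iterate has $d\ge\sqrt K$.*

*Proof.* Lemma 2 and (4) give

$$F'_{il}\le\big(F_{il}+h\,(3.01-s_l+(NF)_{il})\big)_+. \tag{5}$$

For (i), average (5) over a cluster. If $s_l>0$, use $(z-s_l)_+\le z^2/(4s_l)$ and $\sum_i(NF)_{il}^2\le\delta^2Ks_l$. If $s_l=0$, column $l$ of $NF$ is zero.

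For (ii), (5) shows that both columns of $F'$ vanish. By Lemma 2, equal columns remain equal under every step. If two columns both equal $f$, then for any two distinct clusters,

$$\|f-\mathbf 1_{\mathcal I_k}\|_2^2+\|f-\mathbf 1_{\mathcal I_l}\|_2^2\ge\tfrac12\|\mathbf 1_{\mathcal I_k}-\mathbf 1_{\mathcal I_l}\|_2^2=K.\qquad\square$$

Our starts have the form $F^0=F^*X^0$, where $X^0$ is row-stochastic. The *cost* of a set of rows is its contribution to $\|X^0-I\|_{\rm F}^2$. Call $X^0$ *admissible* if both of the following hold:

- Its last two rows are $0.96e_{r-1}+0.04e_r$ and $0.04e_{r-1}+0.96e_r$.
- Its other rows have total cost at most $0.003$.

The full cost is then at most $0.0094$, so $F^0\in\mathcal B$.

When $N=0$, the iterates are $F^*X^t$. Row $k$ of $X^t$ is updated by Lemma 2 with

$$g_l=2X_{kl}-s_l,\qquad-1\le\lambda\le1. \tag{6}$$

Call step $\tau$ *fatal* if two column sums of this noiseless $X^\tau$ are at least $4+1/h_\tau$. Say that $X^0$ *defeats* $(h_0,\dots,h_{T-1})$ if either $H_T\le10^{-3}$, or some step $\tau<T$ with $H_\tau\le10^{-3}$ is fatal.

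The next lemma reduces the theorem to the noiseless recursion. It uses the leave-one-out method, as in Zhong and Boumal (2018).

**Lemma 4.** *Fix an admissible $X^0$ and $T\le r$. Under the additional hypothesis of Theorem 2, with high probability every sequence defeated by $X^0$ stalls for $T$ steps. That hypothesis is not needed for sequences with $H_T\le10^{-3}$ or with step $0$ fatal.*

*Proof.* While $H_t\le10^{-3}$, Lemma 3(i) keeps every entry in the last two rows of $F^{*\top}F^t/K$ at most $0.964$. By Cauchy–Schwarz on those two clusters,

$$d(F^t)^2\ge2K(0.036)^2>K/400\ge d(F^0)^2/4.$$

It remains to verify the hypotheses of Lemma 3(ii) at a fatal step $\tau$. This is immediate if $N=0$. If $\tau=0$, it follows from Lemma 1(ii) with a universal constant.

In general, let $\theta$ be small in terms of $r$, and apply Lemma 1 with $\omega=r+7$. Below, $C$ denotes constants depending only on $r$. Since $\|A\|_{\rm op}\le r+1$ and the projection is nonexpansive, a step of size at most one is $(r+2)$-Lipschitz in Frobenius norm.

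First let the steps before $\tau$ lie in the grid $\{1/n,2/n,\dots,1\}$. Let $N^{(i)}$ be $N$ with row and column $i$ set to zero. Let $F^{t,i}$ be the iterates obtained from $S/K+N^{(i)}$; they are independent of row $i$ of $N$. A union bound over at most $n^{r+4}$ events gives $|(NF^{t,i})_{il}|\le\theta$ for all $i,l$ and all grid sequences of length $t\le r$. Hence

$$\|(N-N^{(i)})F^{t,i}\|_{\rm F}\le(\sqrt r+1)\theta .$$

Iterating the Lipschitz bound gives $\|F^\tau-F^{\tau,i}\|_{\rm F}\le C\theta$ for every $i$. Therefore $\|NF^\tau\|_\infty\le C\theta$.

Rounding arbitrary steps in $(0,1]$ up to the grid changes $F^\tau$ by at most $C/\sqrt n$ in Frobenius norm. So $\|NF^\tau\|_\infty\le C\theta$ holds for all such steps.

Finally, $\|NF\|_{\rm F}\le\theta\sqrt n$ on $\mathcal F$, so $F^\tau$ is within $C\theta\sqrt n$ of the noiseless iterate. Their values of $s_l$ thus differ by at most $C\theta$. Choose $\theta$ so that $C\theta\le0.4$. □

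For the rest of this section we use the noiseless recursion (6).

A *trap of width $m$ and load $R\ge16$* consists of two target clusters and $m$ donor clusters. Initially the target rows are pure. Each donor puts mass $R/m$ on each target column and the rest on its own column. No other row has mass on the target columns. The cost of a trap is $6R^2/m$.

**Lemma 5.** *Suppose that $X^0$ contains such a trap. If $H_t\le1/(4m)$ and $h_t\ge4/R$, then step $t$ is fatal.*

*Proof.* We show by induction that each target column satisfies $R/2\le s_l\le R+1$ while $H_t\le1/(4m)$. Initially $s_l=R+1$. As long as the bounds hold, (6) gives, in every row,

$$-2R\le-s_l-1\le g_l-\lambda\le3-s_l<0.$$

So no entry of the column increases, and each donor retains at least $R/m-2RH_t\ge R/(2m)$. This closes the induction. Finally, $R/2\ge4+R/4\ge4+1/h_t$. □

**Proof of Theorem 2(a).** Use one trap with $m=r-4$ and $R=\sqrt m/50$. Its cost is $0.0024$. If $h_0\ge200/\sqrt m$, step $0$ is fatal. Otherwise a nonincreasing sequence has $H_T\le10^{-3}$ for $T\le\sqrt m/200000$. Apply Lemma 4. □

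**Proof of Theorem 2(c).** Put $R_j=2^{12\cdot4^j}$ and $m_j=R_j^3$, so that $R_j=R_{j-1}m_{j-1}$. Let $J$ be the largest integer with $2m_J\le r$. Then $J=\frac12\log_2\log r-O(1)$.

Place traps with parameters $(m_j,R_j)$, for $0\le j\le J$, on disjoint sets of clusters. They fit among the first $r-2$ clusters. Their total cost is $\sum_j6/R_j<0.003$.

Suppose $H_t\le1/(4m_j)$, where $j=J-t\ge1$; this holds at $t=0$. By Lemma 5, either step $t$ is fatal or

$$H_{t+1}\le\frac1{4m_j}+\frac4{R_j}\le\frac5{R_j}\le\frac1{4m_{j-1}}.$$

All these bounds are below $10^{-3}$. So this one start defeats every sequence of length $J$, and Lemma 4 applies. □

Part (b) needs a start from which the algorithm itself creates an overload at a prescribed time.

**Lemma 6.** *Let $t\ge1$, $h_t\ge h_{t-1}$ and $\gamma=h_{t-1}/(400H_t)$. Suppose that*

$$H_t\ge r^{-1/2},\qquad H_{t+1}\le\gamma^6,\qquad h_{t+1}\ge\gamma^{-6}H_{t+1}.$$

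*Then step $t+1$ is fatal for some admissible $X^0$.*

*Proof.* Note that $\gamma\le1/400$. Set

$$m=\lfloor1/(2H_t)\rfloor,\qquad q=\lfloor\gamma/H_{t+1}\rfloor,\qquad M=\lfloor q/8000\rfloor .$$

We have $q\ge\gamma^{-5}/2$, and each floor loses at most a factor of two.

*Construction.* Assign distinct clusters to the following roles.

- There are two *funnels* and two *spares*. Each funnel puts mass $p$ on the column of its own spare.
- Each funnel has $m$ *timers*, which each put mass $y$ on the funnel's column.
- There are $M$ *hosts*. Each has $q$ *donors*, which each put mass $a$ on the host's column.

Apart from the last two rows, all remaining mass is on the diagonal. The construction uses $6+2m+M(q+1)\le H_t^{-2}\le r$ clusters. The timers will keep the funnel columns unattractive to the donors until exactly time $t$.

Consider a row with mass $1-x$ on its own column and $x$ on one other column. Define its *speed* as $(g_{\rm own}-g_{\rm other})/2$ and its *level* as $(g_{\rm own}+g_{\rm other})/2$. By Lemma 2, a step simply replaces $x$ by $x-h\cdot\text{speed}$, provided that the result is in $[0,1]$ and the level is at least $-s_l$ for every remaining column $l$. From (6):

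| Row | Own column sum | Other column sum | Speed | Level |
|---|---|---|---|---|
| funnel | $1-p+my$ | $1+p$ | $1-p-my/2$ | $-my/2$ |
| timer | $1-y$ | $1-p+my$ | $(2-3y-p+my)/2$ | $(y+p-my)/2$ |
| donor | $1-a$ | $1+qa$ | $(2-3a+qa)/2$ | $(a-qa)/2$ |

Write $\xi=(p,y,a)$, and let $V(\xi)$ be the vector of these three speeds. We prescribe the state at time $t$ to be

$$\xi_t=\big(6\gamma,\ 0,\ (2-4\gamma)/q\big).$$

On the box $\xi_t+[0,2H_t]^3$ we have

$$p\le7\gamma,\qquad y,a\le\gamma,\qquad my\le1,\qquad2-4\gamma\le qa\le2-2\gamma, \tag{7}$$

and hence $V\in[1/4,2]^3$. For $j=t-1,\dots,0$, the map $\xi\mapsto\xi_{j+1}+h_jV(\xi)$ therefore sends the cube $\xi_{j+1}+[h_j/4,2h_j]^3$ into itself. Let $\xi_j$ be a fixed point, which exists by Brouwer's theorem. Then $\xi_{j+1}=\xi_j-h_jV(\xi_j)$, and every $\xi_j$ lies in the box.

Define $X^0$ from $\xi_0$. It is admissible, because the funnels, timers and donors cost

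$$4p^2+4my^2+2Mqa^2\le196\gamma^2+8H_t+8M/q<0.003.$$

*The iterates follow $\xi_j$ up to time $t$.* For $j<t$ we have $my_j\ge h_{t-1}/(16H_t)=25\gamma\ge p_j$. So every column sum is at least $1-\gamma$. By (7), every level in the table is at least $-1+\gamma$, so those rows move as prescribed.

Each host, spare or unused row has $g_{\rm own}\ge-1+2\gamma$, so it stays pure by Lemma 2. The last two rows have level $0$ and speed in $(0,1]$. They remain symmetric and supported on their two columns, whose sums stay equal to one.

*Step $t$.* Both funnel columns now have sum $1-6\gamma$, and all other sums are at least $1-\gamma$. For a donor row, take

$$\lambda=-1+4\gamma+a/4.$$

This is the mean of $g$ over its own column, its host column and the two funnel columns. With this $\lambda$, the formula of Lemma 2 gives:

- a positive entry on the donor's own column;
- at least $a-2h_t>0$ on the host column, since $a\ge1/q\ge h_t/\gamma$;
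- exactly $h_t(2\gamma-a/4)\ge\gamma h_t$ on each funnel column;
- zero elsewhere.

These entries sum to one, so they are the projection.

Since $h_t\ge h_{t-1}$, we have $h_t/H_{t+1}\ge200\gamma$. Also $Mq\ge\gamma^2/(64000H_{t+1}^2)$. At time $t+1$, each funnel column therefore has sum at least

$$Mq\gamma h_t\ge\frac{\gamma^4}{320H_{t+1}}\ge\frac{5\gamma^6}{H_{t+1}}\ge4+\frac1{h_{t+1}}.\qquad\square$$

**Proof of Theorem 2(b).** Let $T=\lfloor(\log r)/1600\rfloor$, with $r$ large. By Lemma 4, it suffices to show that some admissible start defeats the first $T$ steps. Suppose that none does. In particular, $H_T>10^{-3}$.

Let $\theta\in[r^{-1/2},r^{-1/5}]$. Lemma 5, with $m=\lfloor1/(4\theta)\rfloor$ and $R=\sqrt m/50$, shows that $H_t\le\theta$ implies $H_{t+1}\le600\sqrt\theta$. Let $t_0$ be the first index with $H_{t_0}\ge r^{-1/2}$. Two applications give $H_{t_0}\le r^{-1/5}$ and $H_{t_0+1}\le r^{-1/16}$.

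Let $t_1\le T$ be the first index with $H_{t_1}>r^{-1/32}$. Put $\phi_j=H_j/h_{j-1}$, so that $1\le\phi_j\le j$ by monotonicity. For $t_0<j<t_1$ we have $H_j\le r^{-1/32}\le(400T)^{-6}$. Lemma 6, with $t=j-1$, then forces

$$h_j<(400\phi_{j-1})^6H_j. \tag{8}$$

Call $j$ a *jump* if $h_j\ge H_j$; the index $0$ is a jump. Since $\phi_{j+1}=1+H_j/h_j$, we have $\phi_{j+1}\le2$ after a jump, and $\phi_{j+1}\le1+\phi_j$ for all $j\ge1$.

For a jump $j\ge2$, let $j'$ be the last jump with $j'\le j-2$. Then $\phi_{j-1}\le j-j'$. The intervals $(j',j]$ cover each index at most twice. Hence $\sum\phi_{j-1}\le2T$, where the sum is over jumps $2\le j<T$.

Now use (8) and $\log\phi\le\phi$ at the jumps, and $h_j<H_j$ elsewhere:

$$\frac{\log r}{32}\le\log\frac{H_{t_1}}{H_{t_0+1}}=\sum_{t_0<j<t_1}\log\Big(1+\frac{h_j}{H_j}\Big)\le T\log2+6T\log400+12T\le49T.$$

This contradicts the choice of $T$. □

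### 3.3 Proof of Theorem 3

Cluster sizes are now arbitrary. The update commutes with column permutations, so we may assume $d(F^0)=\|F^0-F^*\|_{\rm F}$. For $F\in\mathcal F$, put $\Delta=F-F^*$ and

$$\rho=\frac{\|\Delta\|_{\rm F}}{\sqrt K},\qquad D_l=\sum_{k\ne l}X_{lk},\qquad L_l=\sum_{k\ne l}X_{kl},\qquad P=\sum_l\kappa_l(D_l+L_l).$$

Thus $D_l$ is the mass that cluster $l$ has misplaced, and $L_l$ is the foreign load on column $l$. We have $X_{ll}=\kappa_l-D_l$ and $s_l=\kappa_l-D_l+L_l$. By Cauchy–Schwarz and $\|\Delta\|_\infty\le1$,

$$D_l\le\kappa_l\rho,\qquad\|D\|_2\le\sqrt\kappa\,\rho,\qquad\rho^2\le\|\Delta\|_1/K\le P,\qquad\|L\|_1\le\sqrt m\,\rho. \tag{9}$$

The last bound holds whenever at most $mK$ rows are impure.

**Lemma 7.** *If $\rho\le1/8$, then a step of any size $h$ satisfies*

$$\rho'^2+\tfrac h2P'+h\langle L,L'\rangle\le(1+h\delta)\rho\rho'+h\langle L,D'\rangle. \tag{10}$$

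*Proof.* Optimality of the projection gives $\langle F+hG-F',\Delta'\rangle\ge0$. Hence $\rho'^2\le\rho\rho'+h\langle G,\Delta'\rangle/K$. By (4), the noiseless part of $\langle G,\Delta'\rangle/K$ is

$$-\sum_l(\kappa_l-D_l-L_l)D'_l+\sum_{k\ne l}(2X_{kl}-\kappa_l+D_l-L_l)X'_{kl}.$$

Since $X_{kl}\le D_k$ for $k\ne l$, this is at most

$$-P'+3\langle D,D'\rangle+\langle D,L'\rangle+\langle L,D'\rangle-\langle L,L'\rangle .$$

The second and third terms total at most $3P'/8$, because $D_l\le\kappa_l/8$. By (3), the noise contributes $\langle NF^*+N\Delta,\Delta'\rangle/K\le0.01P'+\delta\rho\rho'$. □

Define $v(F,h)=\rho+h\sqrt\kappa\,\|L\|_2$. This quantity controls the first step. After that, the steps may double.

**Lemma 8.** *Suppose $v:=v(F^0,h_0)\le1/8$, and that $h_t\le1$ and $h_{t+1}\le2h_t$ for all $t$. Then for $t\ge1$,*

$$\rho_t^2+\tfrac12h_{t-1}P_t+2h_{t-1}\langle L^{t-1},L^t\rangle\le e^{-H_t/3}v^2 .$$

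*Proof.* Consider one step with $h\le1$ and $\rho\le1/8$. Put $\beta=h\min\{\sqrt\kappa\|L\|_2,P\}$. By (9), $h\langle L,D'\rangle\le\beta\rho'$. Twice the right side of (10) is therefore at most

$$2(1+h\delta)(\rho+\beta)\rho'\le(1+h/2)\rho'^2+\frac{(1+h\delta)^2}{1+h/2}(\rho+\beta)^2 .$$

The fraction is at most $e^{-h/3}$, since $\log(1+h/2)\ge0.4h$. Using $\rho'^2\le P'$, we obtain

$$\rho'^2+\tfrac h2P'+2h\langle L,L'\rangle\le e^{-h/3}(\rho+\beta)^2. \tag{11}$$

This proves the case $t=1$.

Assume the claim at $t$, and let $Q=h_{t-1}P_t$. Then $\rho_t^2+Q/2\le1/64$, which implies $\rho_t+Q\le1/8$. At the next step $\beta\le2Q$, so

$$(\rho_t+\beta)^2\le\rho_t^2+4Q(\rho_t+Q)\le\rho_t^2+Q/2.$$

Now (11) gives the claim at $t+1$. □

**Proof of Theorem 3(a) and (b).** By (9), $\|L^0\|_2\le\sqrt{\kappa r}\,\rho_0$. Both schedules thus have $v\le\frac54\rho_0\le1/8$, and Lemma 8 gives $d(F^t)\le\frac54e^{-H_t/6}d(F^0)$. The doubling schedule reaches step size one after $O(\log(\kappa r))$ iterations. □

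For (c), we show that a short step reduces the load left by a long one.

**Lemma 9.** *Let $h\le1$ and $v:=v(F,h)\le1/8$. Obtain $F'$ from $F$ with step $h$, and $F''$ from $F'$ with step $h'=h^{3/2}$. Then*

$$\rho''\le v,\qquad\|L''\|_2\le2\sqrt\kappa\,v\,h^{-3/4}.$$

*Proof.* Lemma 8 gives $\rho',\rho''\le v$, as well as $P'\le2v^2/h$ and $\langle L',L''\rangle\le v^2/(2h')$. It remains to bound the mass that enters a column during the short step.

At any point with $\rho\le1/8$, let $z_i$ be the Euclidean norm of row $i$ of $N\Delta$. Then $\sum_iz_i^2\le\delta^2K\rho^2$. For $k=k(i)$ and $l\ne k$, equation (4) and $2X_{kl}\le D_k+L_l$ give

$$G_{ik}\ge\tfrac78\kappa_k-L_k-0.01-z_i,\qquad G_{il}\le\tfrac18\kappa_k-\tfrac78+0.01+z_i. \tag{12}$$

Call node $i$ *exposed* if $L_k>1/2$ or $z_i>1/20$. An unexposed node has $G_{ik}-G_{il}\ge1$ for all $l\ne k$. By Lemma 2, its row is pure after a step of size $h$ if $1-F_{ik}\le h/2$.

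The number of impure rows of $F'$ is therefore at most

$$K\big(4\rho^2/h^2+4\kappa\|L\|_2^2+\rho^2\big)\le5Kv^2/h^2 .$$

The number of nodes exposed at $F'$ is at most $K(2P'+v^2)\le5Kv^2/h$. Let $U$ be the union of these two sets, so that $|U|\le mK$ with $m=10v^2/h^2$. Rows outside $U$ are pure in both $F'$ and $F''$. Hence $\|L''\|_1\le\sqrt m\,v$.

For $i\in U$ and $l\ne k(i)$, Lemma 2, (4) and (12) give $F''_{il}-F'_{il}\le h'(\frac98\kappa+z'_i)$. Summing over $U$ and using $v\le\sqrt m$,

$$L''_l-L'_l\le h'\big(\tfrac98\kappa m+\delta\sqrt m\,v\big)\le\tfrac54h'\kappa m .$$

Consequently,

$$\|L''\|_2^2=\langle L',L''\rangle+\langle L''-L',L''\rangle\le\frac{v^2}{2h'}+\frac{40\kappa h'v^4}{h^3}\le4\kappa v^2h^{-3/2}.\qquad\square$$

**Proof of Theorem 3(c).** Let $\alpha_j=(128\kappa)^{-8(8/7)^j}$, so that $\alpha_{j-1}=\alpha_j^{7/8}$. Let $J\ge0$ be the least index with $\alpha_J\le1/(5\kappa\sqrt r)$. Then $J=O(1+\log\log r)$. The schedule is

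$$\alpha_J,\ \alpha_J^{3/2},\ \dots,\ \alpha_1,\ \alpha_1^{3/2},\quad\text{followed by}\quad\min\{1,2^i\alpha_0\},\ \ i=0,1,\dots \tag{13}$$

Let $v_j$ be $v(F,\alpha_j)$ at the iterate where the long step $\alpha_j$ is taken. Then $v_J\le1.2\rho_0$. For $j\ge1$, as long as $v_j\le1/8$, Lemma 9 and $(8/7)^j\ge1+j/7$ give

$$v_{j-1}\le v_j\big(1+2\kappa\alpha_j^{1/8}\big)\le v_j\big(1+2^{-j}/64\big).$$

By induction, every $v_j$ is at most $1.2e^{1/64}\rho_0\le\frac54\rho_0\le1/8$.

Lemma 8 now applies to the doubling part of (13). It reaches step size one in $O(\log(2\kappa))$ iterations. A further $O(\log(1/\varepsilon))$ iterations give the required accuracy. □

### 3.4 Proof of Theorem 4

For (a), suppose that $\rho\le1/8$ and $\|L\|_\infty\le1/4$, and take $h=1/\delta$. Then $\langle L,D'\rangle\le P'/4$, so (10) gives $P'\le8\delta\rho\rho'$. By (9), $\rho'\le8\delta\rho$ and $\|L'\|_\infty\le P'\le1/4$. Both hypotheses therefore persist. Moreover,

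$$\|\Delta'\|_{\rm F}\le\|\Delta'\|_1\le KP'\le8\delta\|\Delta\|_{\rm F}\|\Delta'\|_{\rm F},$$

so $\Delta'=0$ once $\|\Delta\|_{\rm F}\le1$. This takes $O(\log n/\log\log n)$ steps.

A $0/1$ start in $\mathcal B$ meets the hypotheses, since it has $\|L\|_1=\rho^2/2$. From a general start, run (13) through its first step of size one. Lemma 8 then gives $\rho\le1/8$ and $P\le1/32$, and we switch to $h=1/\delta$.

Part (b) is a locality argument of the kind used in distributed computing (Linial, 1992). Observe each pair with probability $\pi=16c^2(\log n)/n$. Give an observed pair weight $+1$ within a cluster and $-1$ across clusters. Give an unobserved pair weight $0$. Then $E=\pi$, $b=1$ and $\sigma^2\le\pi$, so (1) and (2) hold.

With high probability, the graph of observed pairs has all degrees below some $B=\Theta(\log n)$. Let $T$ be the largest integer with $B^{2T}\le K/200$. Then $T=(\frac12-o(1))\log n/\log\log n$.

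Let $\bar F$ be $F^*$ with its columns exchanged. By (3) and Lemma 2, both matrices are fixed by every step. Fix a node $i$. Let $F^0$ agree with $\bar F$ on the nodes within graph distance $T$ of $i$, and with $F^*$ elsewhere. At most $K/200$ rows are changed, so $F^0\in\mathcal B$.

Choose $j$ in the cluster of $i$ at distance more than $2T$ from $i$. A row of $F^t$ depends only on the rows of $F^0$ within distance $t$. So for $t\le T$, row $i$ agrees with $\bar F$ and row $j$ agrees with $F^*$. Thus $d(F^t)>0$. □

## 4 Discussion and Future Work

For equal clusters, the factor $r^2$ in the guarantee of Lim and Calvez can be reduced to $\sqrt r$ with a constant step and to $\log\log r$ with varying steps. Neither order can be improved over the ball $\mathcal B$. Theorem 2 is a worst-case statement about Algorithm 1 and does not cover variants that round their iterates or use momentum. We have not optimized the constants, and $r_0$ is very large.

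Two questions remain. First, Theorem 2(b) and (c) cover noisy labels only when the constant in (2) depends on $r$. This suffices for the worst-case complexity, but we do not know whether they hold for all labels with a universal constant. Second, our lower bounds use equal clusters, so the optimal dependence on $\kappa$ in Theorem 3 is open.
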